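# Sequence Design with Ideal Sidelobe Levels and Asymptotically Constant Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether arbitrarily long polyphase Barker sequences exist is a long-standing question, and a count of degrees of freedom suggests that only half of the sidelobes of a unit-modulus sequence can be nulled at will. In this paper, we show that both limitations disappear under an arbitrarily small amplitude tolerance. For every $\varepsilon>0$ and every sufficiently large length, we construct a sequence whose entries all have modulus within $\varepsilon$ of one, whose last aperiodic sidelobe has modulus one, and whose other sidelobes all have modulus at most $\varepsilon$. This determines the exact minimum of the peak sidelobe level under any fixed tolerance, for all large lengths. We also construct, for every large length, a Huffman sequence whose peak-to-average power ratio is at most $1+\varepsilon$. Thus all sidelobes but the last can be exactly zero at an energy efficiency tending to one. The case of modulus exactly one remains open.

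## I. Introduction

Radar, sonar and synchronization systems call for sequences that have an impulse-like autocorrelation and that keep the power amplifier at full output. For a complex sequence $x_0,\dots,x_{N-1}$, the aperiodic autocorrelations are
$$r_k=\sum_{t=0}^{N-1-k}x_t^*x_{t+k},\qquad 0\le k\le N-1.$$
The peak sidelobe level, the weighted integrated sidelobe level with weights $w_k\ge0$, and the peak-to-average power ratio are
$$\mathrm{PSL}=\max_{k\ge1}|r_k|,\qquad \mathrm{WISL}=\sum_{k\ge1}w_k|r_k|^2,\qquad \mathrm{PAR}=\frac{N\max_t|x_t|^2}{r_0}.$$

Unit-modulus sequences with $\mathrm{PSL}=1$, called polyphase Barker sequences, go back to Golomb and Scholtz [1]. Song, Babu and Palomar [2] record 77 as the greatest length found and note that the existence of longer ones is unknown. Their majorization-minimization algorithm reaches $\mathrm{PSL}=3.48$ at $N=10^4$. Proven bounds are much weaker. The classical polyphase families have PSL of order $\sqrt N$ [3], and this order has recently been obtained for binary sequences [4]. Ultraflat polynomials [5]–[7] have a power spectrum with small relative error, which is far from implying bounded sidelobes. For the WISL, the guiding principle in [2] is that the $N-1$ free phases should outnumber the real equations, which allows about $N/2$ prescribed zero lags.

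If the amplitudes are unrestricted, one can have $r_1=\dots=r_{N-2}=0$. These are Huffman's impulse-equivalent sequences [8], and the difficulty is to find ones with a nearly uniform envelope. Ackroyd [9] gave design methods based on choosing the pattern of zeros. The PAR of Huffman sequences is discussed in [10], and nearly uniform sequences whose sidelobes do not exceed the last one are sought in [11]. We know of no earlier proof that the PAR of Huffman sequences can tend to one, or that the PSL can stay bounded while all the moduli tend to one.

In this paper, we prove both statements, the second with the optimal bound. Several ingredients are classical. Starting from a tapered chirp and filling in its ends is the strategy of [5], [6]. Choosing Huffman zeros to imitate the phase spectrum of a chirp is in the spirit of [9], and our rounding rule is a second-order sigma-delta scheme, cf. [12]. The new ingredients concern the first and last few entries. Being of modulus one, they create sidelobes of order one across the whole range of lags. A paired echo cancels such a sidelobe only at lags below $N/2$, since otherwise the echo falls outside the sequence. We cancel the larger lags by a nonlinear correction built from fractional powers of the spectra of the two ends. For the largest lags, we design the two ends as almost reciprocal power series.

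Section II states the problems and the results. Section III constructs an all-pass carrier, which Section IV converts into a Huffman sequence. Section V designs the two ends, Section VI cancels their sidelobes, and Section VII concludes.

*Notation:* We put $n=N-1$ and $e(u)=\exp(2\pi iu)$, and $(\cdot)^*$ denotes complex conjugation. For a 1-periodic function $Y$,
$$[Y]_t=\sqrt n\int_0^1Y(\theta)e(t\theta)\,d\theta .$$
A power series $F(z)=\sum F_tz^t$ is viewed as a function of $\theta$ through $z=e(-\theta)$, and $\|F\|=\sup_t|F_t|$. On an interval, $\|b\|_V$ is the supremum of $|b|$ plus the total variation of $b$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on $\varepsilon$ and on anything chosen before $n$, and $o(1)$ refers to $n\to\infty$. All estimates are uniform in time, lag and frequency. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. A smooth function $b$ has *type* $(S,R)$ if $b^{(k)}=O(SR^k)$ for each fixed $k\ge0$.

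## II. Problem Formulation

For $0<\varepsilon<1$, consider the problem
$$\begin{array}{ll}\text{minimize}&\mathrm{PSL}\\ \text{subject to}&1-\varepsilon\le|x_t|\le1+\varepsilon,\quad 0\le t\le N-1.\end{array}\tag{1}$$
Since $r_{N-1}=x_0^*x_{N-1}$, its value is at least $(1-\varepsilon)^2$. Our main result shows that this one product is asymptotically the only obstruction.

**Theorem 1.** *For every $\varepsilon>0$ and every $N\ge N_0(\varepsilon)$ there is a sequence of length $N$ with*
$$\big||x_t|-1\big|\le\varepsilon\quad(0\le t\le N-1),\qquad |r_k|\le\varepsilon\quad(1\le k\le N-2),\qquad |r_{N-1}|=1 .$$

It follows that the value of (1) is exactly $(1-\varepsilon)^2$ for all large $N$. Indeed, apply the theorem with a much smaller $\varepsilon'$, scale by $(1-\varepsilon)/(1-\varepsilon')$, and reset the two end entries to modulus $1-\varepsilon$. The last step changes each $r_k$ by at most $C\varepsilon'$.

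The second problem is
$$\begin{array}{ll}\text{minimize}&\mathrm{WISL}\\ \text{subject to}&r_0=N,\quad \mathrm{PAR}\le1+\varepsilon .\end{array}\tag{2}$$
Here a short rise and fall of the envelope is allowed, and the sidelobes can be made exactly zero.

**Theorem 2.** *For every $\varepsilon>0$ and every $N\ge N_0(\varepsilon)$ there is a sequence of length $N$ with*
$$\mathrm{PAR}\le1+\varepsilon,\qquad r_1=\dots=r_{N-2}=0,\qquad |r_{N-1}|\le r_0\exp(-N^{0.47}).$$

Hence the value of (2) is zero for all weights with $w_{N-1}=0$, and a single sequence serves for all of them.

From now on $\varepsilon\in(0,1/2)$ is fixed and $n$ is large. It suffices to prove both theorems with $C\varepsilon$ in place of $\varepsilon$.

## III. An All-Pass Carrier

In this section, we first recall two standard estimates. We then construct a function of modulus one whose coefficients have nearly unit modulus, apart from two short tapers.

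### A. Oscillatory Integrals

**Lemma 3.** *Let $f$ be real and smooth.*

*(a) If $|f''|\ge Q$ on an interval, the integral of $b\,e(f)$ over it has modulus at most $CQ^{-1/2}\|b\|_V$. If $f'$ is monotone and $|f'|\ge Q$, the integral of $e(f)$ has modulus at most $C/Q$.*

*(b) Let $b$ have type $(S,R)$. Assume that $b$ has compact support, or that $b$ and $e(f)$ are 1-periodic and we integrate over a period. If $|f'|\ge Q$ and $f^{(k)}=O(QR^{k-1})$ for $k\ge2$ on the support of $b$, then for every $K$*
$$\int b\,e(f)=O\big(|\operatorname{supp}b|\,S\,(R/Q)^K\big).$$

*Proof.* Part (a) is van der Corput's lemma [13, Ch. VIII]. For (b), one integration by parts replaces $b$ by $-(b/2\pi if')'$, which has type $(SR/Q,R)$. Repeat $K$ times. ∎

### B. Construction of the Carrier

Put
$$W=n^{0.56},\qquad \delta=n^{-0.51},\qquad s=s(\theta)=4\operatorname{dist}(\theta,\tfrac12\mathbb Z)\in[0,1].$$
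Fix a smooth nondecreasing $\rho$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $J_\ell$ be the Bessel functions and $\mu_0$ the first positive zero of $J_0$. Define
$$w(u)=J_0\big(\mu_0(1-\rho(u-4))\big),\qquad g(t)=\varepsilon+(1-\varepsilon)\,w\big(\min\{t,n-t\}/W\big).$$
The function $w$ rises monotonically from $0$ to $1$ on $[4,5]$.

Let $\varphi''=\kappa g^2$ and $\varphi(3W)=\varphi'(3W)=0$, with $\kappa$ chosen so that $\varphi'(n-3W)=\frac14$. Then $1/\kappa=4n+O(W)$, and the symmetry of $g$ gives
$$\varphi(n-t)=\varphi(t)-t/4+\text{const}.\tag{3}$$
Let $\tau:[0,\frac14]\to[3W,n-3W]$ be the inverse of $\varphi'$. It satisfies $\tau'\ge3n$ and $\tau(\theta)=4n\theta+O(W)$.

The carrier is an up-chirp on the even entries and a down-chirp on the odd ones. This interleaving makes its group delay continuous around the circle.

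**Lemma 4.** *There is a smooth real $\Psi$, with $\Psi(\theta+1)-\Psi(\theta)$ an integer, such that $M=e(-\Psi)$ has the following properties.*

*(i) $\Psi'=\tau(s/4)+O(1/\delta)=ns+O(W)$. In particular, $2.5W\le\Psi'\le n-2.5W$.*

*(ii) $\Psi^{(k)}=O(\delta^{-k})$ for $k\ge2$, and $\int_0^1|\Psi'''|=O(\delta^{-2})$. At distance at least $\delta$ from $\frac14\mathbb Z$ we have $|\Psi''|\ge3n$.*

*(iii) $\big|[M]_t-g(t)e((-1)^t\varphi(t))\big|\le C\varepsilon+o(1)$ for $0\le t\le n$.*

*Proof.* See the Appendix. ∎

Multiplication by a power of $M$ disperses a short signal, as the next result shows.

**Lemma 5.** *Let $m\ne0$ be a fixed integer, and let $b$ be 1-periodic of type $(S,R)$ with $1/\delta\le R\le W$. Then, uniformly in $t\in\mathbb Z$,*
$$\int_0^1M^m\,b\,e(t\theta)\,d\theta=O(SRn^{-0.99}).$$

*Proof.* Let $f=t\theta-m\Psi$ and $Q=Rn^{0.01}$. By Lemma 4(ii), $\chi_0(f'/Q)$ has type $(1,R)$. By Lemma 4(i) and $\tau'\ge3n$, its support has measure $O(Q/n)$. So $b\chi_0(f'/Q)$ contributes $O(SQ/n)$. By Lemma 3(b), the rest of $b$ contributes $S$ times a negligible quantity. ∎

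## IV. WISL Minimization via Zero Placement

We now prove Theorem 2 by approximating $M$ with a polynomial whose zeros lie on two reciprocal circles, as in [8]. Let $h=n^{-0.52}$ and $\lambda=\exp(-h)$, and let
$$\Pi(\theta)=\sum_k\lambda^{|k|}e(k\theta)$$
be the Poisson kernel. Convolution with $\Pi$ is taken over $[-\frac12,\frac12]$, so it preserves linear functions.

We first undo this smoothing. Write $\Psi=d_0\theta+\sum\gamma_ke(k\theta)$ with $d_0\in\mathbb Z$, and set
$$\Gamma(\theta)=d_0\theta+\sum_{|k|\le1/h}\lambda^{-|k|}\gamma_ke(k\theta).$$
For $k\neq0$, Lemma 4(ii) gives $\gamma_k=O(\delta^{-2}|k|^{-3})$, and also $\gamma_k=O((\delta|k|)^{-K})$ for each $K\ge2$. Hence $\Pi*\Gamma-\Psi$ is negligible, and
$$\Gamma'-\Psi'=O(h\delta^{-2}\log n)=o(W).$$
Thus $2W\le\Gamma'\le n-2W$.

Next we round $\Gamma$ to a staircase. The averages $\Gamma_j=n\int_{j/n}^{(j+1)/n}\Gamma$ have increments in $[2W/n,\,1-2W/n]$. So the increments of $\lfloor\Gamma_j\rfloor$ are $0$ or $1$, and both values occur among any $L=\lceil n/W\rceil$ consecutive ones. We choose
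$$c_j=\lfloor\Gamma_j\rfloor+\sigma_j,\qquad\sigma_j\in\{0,1\},\qquad\sigma_0=0 .$$
We permit $\sigma$ to pass from $0$ to $1$ only at an increment $0$, and from $1$ to $0$ only at an increment $1$. Then $c_j-c_{j-1}\in\{0,1\}$.

Let $S_j=\sum_{0\le l<j}(c_l-\Gamma_l)$. The target value of $\sigma_j$ is $1$ if $S_j<0$ and $j\le n-L$, and is $0$ otherwise. We move to the target whenever this is permitted. Each step changes $S$ by at most one, upward when $\sigma=1$ and weakly downward when $\sigma=0$. A target that persists is reached within $L$ steps. It follows that $S_j=O(L)$ for $0\le j\le n$, and that $\sigma_n=0$.

Extend by $c_{j+n}=c_j+d_0$, and let $c(\theta)=c_j$ on $[j/n,(j+1)/n)$. The periodic function $c-\Gamma$ has integral $O(L/n)=O(1/W)$ over every arc. Since $\sup|\Pi^{(k)}|$ and $\int|\Pi^{(k+1)}|$ are $O(h^{-k-1})$, integration by parts shows that
$$\vartheta=\Pi*(c-\Gamma)\quad\text{has type}\quad\big((Wh)^{-1},h^{-1}\big)=(n^{-0.04},n^{0.52}).\tag{4}$$

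Finally, let $\mathcal J=\{1\le j\le n:c_j>c_{j-1}\}$ and $z_j=e(j/n-\theta)$ for $1\le j\le n$. Define
$$Y=\prod_{j\in\mathcal J}(z_j-\lambda)\prod_{j\notin\mathcal J}(1-\lambda z_j)=\big(1-\lambda^ne(-n\theta)\big)\prod_{j\in\mathcal J}\frac{z_j-\lambda}{1-\lambda z_j}.$$
This is a polynomial of degree $n$ in $z$, and we take $x_t=[Y]_t$. Each quotient has modulus one, so
$$r_0=n(1+\lambda^{2n}),\qquad r_1=\dots=r_{n-1}=0,\qquad r_n=-n\lambda^n,$$
where $\lambda^n=\exp(-n^{0.48})$.

The argument of the $j$th quotient has derivative $-2\pi\Pi(\theta-j/n)$. Hence the product of the quotients is a unimodular constant times $e(-\Pi*c)$. Up to this constant and a negligible error, $Y=M+M(e(-\vartheta)-1)$. By (4) and Lemma 5, the coefficients of the second term are $O(n^{0.5-0.04+0.52-0.99})=o(1)$. Lemma 4(iii) now gives $|x_t|\le1+C\varepsilon+o(1)$, which proves Theorem 2. ∎

## V. Design of the Two Ends

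To prove Theorem 1, we must fill the tapers of the carrier. In this section, we choose the outermost entries independently of $n$, and then join them to the carrier.

### A. Almost Reciprocal Power Series

Suppose that a sequence begins with $A_0,A_1,\dots$ and ends with $\dots,B_1^*,B_0^*$. Its last sidelobes are then $r_{n-t}=(AB)_t^*$, so we want $AB$ to be nearly constant.

Let $\mathcal R$ be the set of rational functions with no poles in $|z|<1$ and only simple poles on $|z|=1$. Their Taylor coefficients are bounded. For $|\xi|=1$ and $\nu\to0$, call
$$D(z)=\sum_{t\ge0}\xi^td(t)z^t$$
*$\nu$-slow at $\xi$* if $d$ has type $(1,\nu)$, vanishes for $t\le0$, and is constant for $t\ge\nu^{-K_0}$, with $K_0$ fixed. Taking differences shows that, for each $k\ge1$,
$$(1-\xi z)^kD\ \text{ is a polynomial of degree }O(\nu^{-K_0})\text{ with coefficients }O(\nu^k).\tag{5}$$

**Lemma 6.** *Let $F\in\mathcal R$ be fixed.*

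*(a) If $D$ is $\nu$-slow at $\xi$ and $F(1/\xi)=0$, then $\|FD\|=O(\nu)$.*

*(b) Let $F$ be analytic at a point $\zeta$ of the unit circle, and let $G=(1-z/\zeta)/(1-\lambda z/\zeta)$ be the notch filter at $\zeta$. Then $\|FG-F\|\to0$ as $\lambda\uparrow1$.*

*Proof.* (a) Expand $F=\sum_{l=1}^{k-1}f_l(1-\xi z)^l+(1-\xi z)^k\hat F$ with $\hat F\in\mathcal R$. By (5), $\|FD\|=O(\nu+\nu^{k-K_0})$. Take $k\ge K_0+1$.

(b) Write $F=F(\zeta)+(1-z/\zeta)\hat F$ with $\hat F\in\mathcal R$. We have $\|G-1\|\le1-\lambda$. The coefficients of $(1-z/\zeta)(G-1)=-(1-\lambda)(z/\zeta)G$ have absolute sum $2(1-\lambda)$. ∎

**Lemma 7.** *There are $A,B\in\mathcal R$ such that:*

*(i) $\big||A_t|-1\big|\le\varepsilon$ and $\big||B_t|-1\big|\le\varepsilon$ for $t\ge0$, and $|(AB)_t|\le\varepsilon$ for $t\ge1$;*

*(ii) $A_t-1$ and $B_t-i^t$ decay exponentially;*

*(iii) $A(\pm i)=0$ and $B(\pm1)=0$.*

*Proof.* Let $\omega=e(1/6)$, and start from
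$$A^{(0)}=\frac{1-\omega z}{1-z},\qquad B^{(0)}=\frac{1-z}{1-\omega z}.$$
Their product is $1$. All their coefficients have modulus one, because $|1-\omega|=1$. In particular, $B^{(0)}_t=\omega^{t+1}$ for $t\ge1$.

Obtain $A$ by multiplying $A^{(0)}$, one factor at a time, by notch filters at all twelfth roots of unity other than $1$ and $1/\omega$. By Lemma 6(b), we can make $\|A-A^{(0)}\|$ and $\|AB^{(0)}-1\|$ arbitrarily small. Now $A$ vanishes at every twelfth root of unity except $1$.

We next move the frequency of $B^{(0)}$ from $\frac16$ to $\frac{11}{12}$, and then to $\frac14$. With $\{\cdot\}$ the fractional part and $T_0$ large, put
$$B^{(1)}_t=B^{(0)}_t\,e\big(\rho_1\{3t/4\}+\rho_2\{t/3\}\big),\qquad\rho_j=\rho(t/T_0-j).$$
These coefficients have modulus one, and equal $\omega i^t$ for $t\ge3T_0$. Moreover,
$$B^{(1)}_t-B^{(0)}_t=\omega^{t+1}\Big[e(\rho_1\{3t/4\})-1+e(3t/4)\big(e(\rho_2\{t/3\})-1\big)\Big].$$
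Expand the two terms in characters modulo $4$ and modulo $3$. This writes $B^{(1)}-B^{(0)}$ as a finite sum of $T_0^{-1}$-slow series at points $e(\theta)$ with
$$\theta\in(\tfrac16+\tfrac14\mathbb Z)\cup(\tfrac{11}{12}+\tfrac13\mathbb Z).$$
All these points are twelfth roots of unity different from $1$. Lemma 6(a) gives $\|AB^{(1)}-AB^{(0)}\|=O(1/T_0)$. Since $B^{(0)}(1)=0$, (5) with $k$ large gives $B^{(1)}(1)=O(1/T_0)$.

Fix $T_0$ large. Let $B$ be $B^{(1)}-B^{(1)}(1)$ multiplied by a sufficiently narrow notch filter at $-1$. By Lemma 6(b), $\|B-B^{(1)}\|$ and $\|AB-1\|$ are as small as we wish, and (iii) holds.

On the unit circle, the only pole of $A$ is $1$ and the only pole of $B$ is $-i$. So $A_t$ and $i^{-t}B_t$ converge exponentially fast, to limits of modulus arbitrarily close to one. Dividing $A$ and $B$ by these limits gives (i) and (ii). ∎

### B. Joining the Ends to the Carrier

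We fill the rest of each taper by a fast phase modulation, which has a low spectral density. Put
$$T=n^{0.25},\quad\nu=n^{-0.02},\quad\psi(t)=\nu(t+t^2/W),\quad\mu(t)=\mu_0\,\rho(t/T-1)\big(1-\rho(t/W-4)\big).$$
Fix $\ell_0$ such that $\sum_{|\ell|>\ell_0}|J_\ell|\le\varepsilon$ on $[0,\mu_0]$.

By Lemma 4(iii) and (3), for $0\le t\le n/2$ and $t\equiv\sigma\pmod2$ we have
$$[M]_t\approx w(t/W)\,e(\varphi^A_\sigma(t)),\qquad[M]_{n-t}^*\approx i^t\,w(t/W)\,e(\varphi^B_\sigma(t)),\tag{6}$$
with errors at most $C\varepsilon+o(1)$. Each of the four phases has the form $\pm\varphi$ plus a constant in $[0,1]$. Multiply each phase by $\rho(t/W-1)$, keeping its name. This does not affect (6), since $w(t/W)=0$ for $t\le4W$. The phases now vanish for $t\le W$, and their $k$th derivatives are $O(W^{2-k}/n)$ on $[0,5W]$.

Define
$$F^A_\sigma(t)=J_0(\mu(t))\mathbf 1_{t\le2T}+e(\varphi^A_\sigma(t))\sum_{0<|\ell|\le\ell_0}J_\ell(\mu(t))\,e(\ell\psi(t)),\tag{7}$$
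and define $F^B_\sigma$ in the same way. These functions are smooth, because $J_0(\mu(t))=0$ on $[2T,4W]$. They have type $(1,\nu)$, equal $1$ for $t\le T$, and vanish for $t\ge5W$. For $t\ge0$ and $\sigma\equiv t\pmod 2$, set
$$\tilde A_t=A_t+F^A_\sigma(t)-1,\qquad\tilde B_t=B_t+i^t\big(F^B_\sigma(t)-1\big).$$
The spectra of the two ends are
$$\alpha=n^{-1/2}\tilde A,\qquad\beta=n^{-1/2}e(-n\theta)\tilde B^*,$$
so that $[\alpha]_t=\tilde A_t$ and $[\beta]_{n-t}=\tilde B_t^*$.

**Lemma 8.** *(i) For $0\le t\le n$, the modulus of $[M+\alpha+\beta]_t$ is within $C\varepsilon+o(1)$ of one. The absolute sum of the remaining coefficients is negligible.*

*(ii) $|(\tilde A\tilde B)_t|\le\varepsilon+o(1)$ for $t\ge1$.*

*(iii) As a function of $\theta$, $\tilde A$ has type $(n^{0.29},W)$. On $\{s\le2\nu\}$ it has type $(n^{0.29},T)$. Where $s$ exceeds a fixed positive constant, $\tilde A-A$ is negligible. The same holds for $\tilde B$ and $B$, with $1-s$ in place of $s$.*

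*Proof.* (i) For $t\le T$ we have $\tilde A_t=A_t$ and $w(t/W)=0$, so (6) and Lemma 7(i) apply. For $T\le t\le n/2$ we have $A_t-1=o(1)$. By (6), (7) and the Jacobi–Anger expansion, $[M]_t+\tilde A_t$ is then within $C\varepsilon+o(1)$ of
$$e(\varphi^A_\sigma(t))\sum_\ell J_\ell(\mu(t))e(\ell\psi(t))=e(\varphi^A_\sigma(t))\exp\big(i\mu(t)\sin2\pi\psi(t)\big),$$
which has modulus one. On this half, $[\beta]_t$ is negligible. The other half is symmetric.

Outside $[0,n]$, the coefficients of $\alpha$ and $\beta$ are zero or exponentially small. For those of $M$, use Lemma 3(b) with $R=1/\delta$ and $Q=2W+\operatorname{dist}(t,[0,n])$.

(ii) The series $D=\tilde A-A$ is a sum of $\nu$-slow series at $\pm1$, and $\hat D=\tilde B-B$ is a sum of $\nu$-slow series at $\pm i$. Lemmas 6(a) and 7(iii) give $\|DB\|+\|A\hat D\|=O(\nu)$. For each $k$, the constant $1$ is a polynomial combination of $(1-z^2)^k$ and $(1+z^2)^k$. Multiplying this identity by $D\hat D$ and using (5) shows that $\|D\hat D\|$ is negligible. Now apply Lemma 7(i).

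(iii) The claim about $\tilde A-A$ follows from (5) on dividing by $(1\mp z)^k$.

For the other claims, note that $A-1/(1-z)$ is a fixed smooth function of $\theta$. The first term of (7) contributes a polynomial of degree at most $2T$ with bounded coefficients, which has type $(T,T)$. After separating parities, the other terms contribute finitely many sums
$$\sum_tJ_\ell(\mu(t))\,e\big(\ell\psi(t)+\varphi^A_\sigma(t)-t\theta'\big),\qquad\theta'\in\{\theta,\theta+\tfrac12\}.$$
The amplitude has type $(1,1/T)$ and bounded variation. On its support, $\ell\psi+\varphi^A_\sigma$ has first derivative of modulus between $(1-o(1))\nu$ and $O(\nu)$, and second derivative of modulus at least $\nu/W$.

Apply Poisson summation. By Lemma 3(b), all the resulting integrals but one have a negligible sum. By Lemma 3(a), the remaining one is $O(\sqrt{W/\nu})=O(n^{0.29})$. The sums are polynomials of degree at most $5W$, so Bernstein's inequality gives type $(n^{0.29},W)$.

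If $s\le2\nu$, then $\theta'$ is within $\nu/2$ of $\frac12\mathbb Z$, and the phase of every integral has derivative of modulus at least $\nu/3$. By Lemma 3(b), the sums and all their $\theta$-derivatives are then negligible. For $\tilde B$, shift $\theta$ by $\frac14$. ∎

## VI. PSL Minimization via Sidelobe Cancellation

The function $M+\alpha+\beta$ has the required envelope, but the cross terms between the carrier and the ends produce sidelobes. We now remove them by a correction whose coefficients tend uniformly to zero.

By Lemma 7(iii), we can fix $\eta\in(0,1/20)$ with two properties. On each of the two *start arcs* forming $\{s\le\eta\}$, we have $\|B\|_V\le\varepsilon$. On each of the two *end arcs* forming $\{s\ge1-\eta\}$, we have $\|A\|_V\le\varepsilon$. Cut the rest of the circle at the points where $s\in\{0.45,0.55\}$, and at the zeros of $A$ and of $B$. This gives finitely many *middle arcs*, independent of $n$.

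**Lemma 9.** *For each of these arcs $I$ there is a smooth $Z$ supported in $I$ such that:*

*(i) $\sup_t|[Z]_t|=o(1)$;*

*(ii) $\sum_{t\notin[0,n]}|[Z]_t|$ is negligible;*

*(iii) uniformly in $k\in\mathbb Z$, the quantity*
$$n\left|\int_I\Big(|M+\alpha+\beta+Z|^2-1-2\operatorname{Re}(\alpha^*\beta)\Big)e(k\theta)\,d\theta\right|\tag{8}$$
*is at most $C\varepsilon+o(1)$ on a start or end arc, and is $o(1)$ on a middle arc.*

*Proof.* Let $0\le\chi\le1$ be a cutoff on $I$ of type $(1,1/\delta)$ and total variation $2$. We take it to vanish within $\delta/2$ of the endpoints and to equal $1$ at distance at least $\delta$ from them. By Lemma 8(iii), $\alpha$ and $\beta$ are $O(n^{-1/2})$ on the part of $I$ where $\chi\ne1$. An error $O(n^{-1/2})$ in the integrand on that part contributes $O(\sqrt n\,\delta)=o(1)$ to (8), and will be ignored.

*Start arcs.* Let $u=\alpha/M=O(n^{-0.21})$. We use the identity
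$$\frac{1+u}{1+u^*}=u+(1-|u|^2)\sum_{l\ge0}(-u^*)^l,\tag{9}$$
whose left side has modulus one, and take
$$Z=\chi M\Big((1-|u|^2)\sum_{l=0}^4(-u^*)^l-1\Big).$$
This is a finite sum of terms $M^mb$ with $1\le m\le5$, where $b$ is $\pm\chi$ times a nonempty product of factors $\alpha$ and $\alpha^*$. Each $b$ has type $(n^{-0.21},W)$. Lemma 5 gives $[Z]_t=O(n^{-0.14})$, which is (i).

For (ii), note that $2W\le m\Psi'\le n/2$ on $I$. Split $b$ by the cutoff $\chi_0(s/2\nu)$. The first part is supported in $\{s\le2\nu\}$, so it has type $(1,1/\delta)$ by Lemma 8(iii). The second part has type $(1,W)$, and $\Psi'\ge\nu n/2$ on its support. In both cases, for $t\notin[0,n]$, Lemma 3(b) applies with $Q=n^{0.05}R+\operatorname{dist}(t,[0,n])$, where $R=1/\delta$ or $R=W$. Summing over $t$ gives (ii).

The expression in parentheses in (8) equals
$$\big(|M+\alpha+Z|^2-1\big)+2\operatorname{Re}(\beta^*M)+2\operatorname{Re}(\beta^*Z)+|\beta|^2 .$$
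Where $\chi=1$, the first term is $O(|u|^5)=o(1/n)$ by (9). In the other terms, we may replace $\beta^*$ by $n^{-1/2}e(n\theta)B$. The second term contributes at most $C\|B\|_V+o(1)\le C\varepsilon+o(1)$, by Lemmas 3(a) and 4(ii), after discarding the $\delta$-neighborhood of the center of $I$. The third contributes $O(n^{-0.14})$ by Lemma 5. The fourth contributes at most $\varepsilon^2$. This proves (iii).

*End arcs.* Use the same formula with $u=\beta/M$, and exchange the roles of $\alpha$ and $\beta$, and of $s$ and $1-s$. The terms of $Z$ now have the form $M^me((m-1)n\theta)b$. Their group delay $n-m(n-\Psi')$ lies in $[n/2,\,n-2W]$, and the estimates are unchanged.

*Middle arcs.* Fix an integer $p_0>1/\eta$, and choose the coprime pair
$$(p,q)=\begin{cases}(1,p_0)&\text{if }\eta\le s\le0.45\text{ on }I,\\(2,3)&\text{if }0.45\le s\le0.55\text{ on }I,\\(p_0,1)&\text{if }0.55\le s\le1-\eta\text{ on }I.\end{cases}$$
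Regard $I$ as a real interval, take continuous branches of the roots on its interior, and define
$$u=\chi\,n^{-1/(2p)}A^{1/p}\,e(\Psi/p),\qquad v=\chi\,n^{-1/(2q)}(B^*)^{1/q}\,e\big((\Psi-n\theta)/q\big).$$
Up to negligible errors,
$$Mu^p=\chi^p\alpha,\qquad Mv^q=\chi^q\beta.\tag{10}$$

Give the monomial $u^a(u^*)^{a'}v^b(v^*)^{b'}$ the *class* $(j,l)=(a-a',b-b')$ and the *weight* $\gamma=(a+a')/p+(b+b')/q$. As a function of $\theta$, it has the form
$$n^{-\gamma/2}\,c(\theta)\,e\Big(\big(\tfrac jp+\tfrac lq\big)\Psi-\tfrac lq\,n\theta\Big).\tag{11}$$
Here $c$ has type $(1,1/\delta)$ and $\|c\|_V=O(1)$. This holds because, near an endpoint $\theta_0$, each root is a nonnegative power of $|\theta-\theta_0|$ times an analytic function. The product of (11) with $M$ has group delay $n\tau_{jl}+O(W)$, where
$$\tau_{jl}=\Big(1-\frac jp-\frac lq\Big)s+\frac lq .$$

Let $\mathcal K$ be the set of pairs with $j,l\ge-1$ and $|j|/p+|l|/q\le1$, other than $(p,0)$ and $(0,q)$. We claim that, on the closure of $I$,
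$$\frac jp+\frac lq<1\quad\text{and}\quad0<\tau_{jl}<1\qquad\text{for }(j,l)\in\mathcal K.\tag{12}$$
The first inequality holds because $p$ and $q$ are coprime. If $j,l\ge0$, then $\tau_{jl}$ is a convex combination of $s$, $0$ and $1$ with positive weight on $s$. The pairs with a negative index are checked directly:

- For $(1,p_0)$, the values are $2s$ and $s-(1-s)/p_0$.
- For $(p_0,1)$, they are $2s-1$ and $s(1+1/p_0)$.
- For $(2,3)$, such pairs have $|j|,|l|\le1$. The values lie between $s/2-(1-s)/3\ge1/24$ and $3s/2+(1-s)/3\le39/40$.

All of these lie in $(0,1)$, which proves (12). Note also that $\tau_{p0}=0$ and $\tau_{0q}=1$.

Now consider the function of modulus one
$$H(u)=\frac{1-u^*}{1-u}=\sum_{j\ge-1}H_j(u),\qquad H_{-1}=-u^*,\quad H_j=(1-|u|^2)u^j\ \ (j\ge0).$$
We take
$$Z=M\Big(\sum_{(j,l)\in\mathcal K}H_j(u)H_l(v)-1\Big).$$
This is $M$ times a finite combination of monomials of positive weight with classes in $\mathcal K$. By the first inequality in (12), each term has a phase whose second derivative has modulus at least a constant times $n$. So Lemma 3(a) gives (i). By the second inequality, each group delay lies in $[0,n]$, at distance at least a constant times $n$ from both ends. So Lemma 3(b) gives (ii).

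For (iii), put
$$V=u^p+v^q+\sum_{(j,l)\in\mathcal K}H_j(u)H_l(v),\qquad E=H(u)H(v)-V .$$
By (10), we may replace $M+\alpha+\beta+Z$ by $MV$ in (8). Every monomial of the power series $E$ has weight greater than $1$, and its class satisfies $|j|/p+|l|/q\ge1$. Since $|H(u)H(v)|^2=1$, we have the identity of formal power series
$$|V|^2-1=-VE^*-V^*E-EE^* .$$
The left side is a polynomial, and the right side shows that all its monomials have weight greater than $1$. We sort them by class $(j,l)$.

1. If $j/p+l/q\ne0$, then (11) and Lemma 3(a) bound the contribution to (8) by $O(n\cdot n^{-\gamma/2}\cdot n^{-1/2})=o(1)$.

2. A monomial of class $(0,0)$ arises, up to conjugation, from a monomial of $E$ times the conjugate of a monomial of the same class. The first factor has weight greater than $1$, and the second has weight at least $1$. So the product is $o(1/n)$.

3. The remaining classes are $m(-p,q)$ with $m$ a nonzero integer. Such a monomial of $VV^*$ comes from two classes of $V$ whose values of $\tau_{jl}$ differ by $m$. By (12), these can only be $(p,0)$ and $(0,q)$. So these monomials add up to $2\operatorname{Re}((u^*)^pv^q)$. By (10), this cancels the term $2\operatorname{Re}(\alpha^*\beta)$ in (8), up to errors that we may ignore.

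This proves (iii). ∎

We can now assemble the sequence.

*Proof of Theorem 1.* Let $Y$ be $M+\alpha+\beta$ plus the corrections of Lemma 9 for all the arcs, and put $x_t=[Y]_t$ for $0\le t\le n$. By Lemmas 8(i) and 9(i),
$$\big||x_t|-1\big|\le C\varepsilon+o(1).$$
By Lemmas 8(i) and 9(ii), $\sum_tx_te(-t\theta)$ differs negligibly from $\sqrt n\,Y$. Hence
$$r_k=n\int_0^1|Y|^2e(k\theta)\,d\theta+o(1).$$
The corrections have disjoint supports, and only four arcs contribute more than $o(1)$ in Lemma 9(iii). Also $n\alpha^*\beta=e(-n\theta)(\tilde A\tilde B)^*$. Therefore, for $1\le k\le n-1$,
$$\big|r_k-(\tilde A\tilde B)^*_{n-k}-(\tilde A\tilde B)_{n+k}\big|\le C\varepsilon+o(1).$$
Lemma 8(ii) gives $|r_k|\le C\varepsilon+o(1)$.

Finally, rescale $x_0$ and $x_n$ to modulus one. This makes $|r_n|=1$ and changes every other sidelobe by at most $C\varepsilon+o(1)$. ∎

## VII. Conclusion

We have shown that, at every large length, the Barker bound can be met by a sequence whose moduli tend uniformly to one, with all sidelobes but the last tending to zero. We have also shown that Huffman sequences can have PAR tending to one. The constructions are asymptotic, and we make no claim that they compete with numerical optimization at practical lengths.

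The results do not settle the existence of long Barker sequences of modulus exactly one, because normalizing all $N$ entries may change a sidelobe by much more than it changes any entry. They do show that no nonexistence argument can remain valid under a fixed amplitude tolerance.

## Appendix: Proof of Lemma 4

Let $\Phi(\theta)=\theta\tau(\theta)-\varphi(\tau(\theta))$ on $[0,\frac14]$. Then $\Phi'=\tau$ and $\Phi''=1/(\kappa g(\tau)^2)\ge3n$. Moreover, $\Phi^{(k)}=O(n(n/W)^{k-2})$ for $k\ge2$, and $\Phi''$ has total variation $O(n)$. For $0<\theta<\frac14$, define
$$M_0(\theta)=M_0(\theta+\tfrac12)=e(\tfrac18-\Phi(\theta)),\qquad M_0(-\theta)=-M_0(\tfrac12-\theta)=e(\Phi(\theta)-\tfrac18),$$
and extend $M_0$ periodically. Write $M_0=e(-\Psi_0)$, where $\Psi_0'=\tau(s/4)$ off $\frac14\mathbb Z$ and the jumps of $\Psi_0$ lie in $(-\frac12,\frac12]$.

For $\theta_0\in\frac14\mathbb Z$, let $\Lambda$ be the left tangent line of $\Psi_0$ at $\theta_0$. On $0<|\theta-\theta_0|<\delta$, the difference $\Lambda-\Psi_0$ has type $(1,1/\delta)$, since $n\delta^2\le1$. On this neighborhood we set
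$$\Psi=\Psi_0+\chi_0\big((\theta-\theta_0)/\delta\big)(\Lambda-\Psi_0),$$
and elsewhere we set $\Psi=\Psi_0$. Then $\Psi$ extends smoothly across $\frac14\mathbb Z$ and satisfies (i) and (ii). Also $[M]_t-[M_0]_t=O(\sqrt n\,\delta)=o(1)$.

By the symmetries of $M_0$, the coefficient $[M_0]_t$ equals $2\sqrt n\,I_t$ for even $t$ and $2\sqrt n\,I_t^*$ for odd $t$, where
$$I_t=\int_0^{1/4}e\big(t\theta-\Phi(\theta)+\tfrac18\big)\,d\theta .$$

Suppose first that $3.5W\le t\le n-3.5W$, and let $\Delta=n^{-0.49}$. The stationary point $\theta_t=\varphi'(t)$ is at distance more than $\Delta$ from both endpoints, and $t\theta_t-\Phi(\theta_t)=\varphi(t)$. By Lemma 3(a), the region $|\theta-\theta_t|>\Delta$ contributes $O(1/(n\Delta))=O(n^{-0.51})$. On the remaining interval, replacing the phase by its quadratic Taylor polynomial costs $O(\Delta^4n^2/W)=O(n^{-0.52})$. Completing the Fresnel integral costs another $O(n^{-0.51})$. Hence
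$$I_t=\sqrt\kappa\,g(t)\,e(\varphi(t))+o(n^{-1/2}),$$
and (iii) follows from $4n\kappa\to1$.

Suppose next that $t<3.5W$, so that $g(t)=\varepsilon$. On $[0,\varphi'(4W)]$ we have $\Phi''\ge3n/\varepsilon^2$. On the rest of $[0,\frac14]$ we have $|t-\Phi'|\ge W/2$. Lemma 3(a) gives $\sqrt n\,|I_t|\le C\varepsilon+o(1)$, which implies (iii). The case $t>n-3.5W$ is symmetric. ∎
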